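# Structure-based Sybil Detection with Optimal Error Rates via Iterated Expansion Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structure-based Sybil detector is judged by how many fake accounts it admits when the attacker holds $g$ edges to benign users. For randomly placed attack edges, Wang, Jia, Zhang and Gong derived the bound $O(g\log|V|/d(S))$ for SybilSCAR, where $d(S)$ is the average Sybil degree. This bound, like its predecessors, charges for every attack edge. We give a polynomial-time method, SybilSieve, that charges only for the attack edges that a Sybil holds in excess of a threshold. The threshold lies just below the algebraic connectivity $\lambda$ of the benign region. The Sybil region is arbitrary, and the method extends to benign regions made of several communities.

For a random attack with $\mu=g/|S|$ edges per Sybil, we determine the optimal number of errors in two regimes. For fixed non-integer $\lambda$ and sparse attacks, it is of order $g\mu^{\lceil\lambda\rceil-1}$. For growing $\lambda$, regions of comparable size and $\mu/\lambda$ bounded below one, it is $|S|e^{-(1+o(1))D}$, where $D=\lambda\ln(\lambda/\mu)-\lambda+\mu$. SybilSieve attains both rates, and the lower bounds apply to every method. The rates also give the thresholds for detection with no errors.

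## 1 Introduction

Accounts in a social network are cheap to create, so one attacker can operate many fake accounts, called Sybils. Friendships with real users are more expensive. Structure-based detection exploits this asymmetry by using the social graph and a few verified users to separate the two kinds of accounts.

The usual guarantee bounds the number of accepted Sybils in terms of the number $g$ of edges between Sybils and benign users. SybilLimit [3] and SybilRank [4] give $O(g\log|V|)$, and Gatekeeper [6] gives $O(g\log g)$ on random expanders. Wang, Jia, Zhang and Gong [1, Theorem 4] derive $O(g\log|V|/d(S))$ for a variant of SybilSCAR. They assume random attack edges and a benign region that satisfies a condition akin to fast mixing. All these bounds grow at least linearly in $g$, and they leave open the best possible accuracy against a random attack.

**Our work:** First, we design SybilSieve. It computes a rough estimate of the benign set. It then repeatedly replaces the estimate by the largest fractional set whose expansion can be certified with the help of the previous one.

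Second, we prove a guarantee for each individual graph. Suppose that the benign region has algebraic connectivity at least $\lambda$ and that Sybil $s$ has $a_s$ attack edges. Under a global bound on the size of the attack, the number of accepted Sybils plus rejected benign users is at most
$$\frac{80}{\eta\lambda}\sum_{s\in S}\big(a_s-(1-\eta)\lambda\big)_+ ,$$
where $\eta\in(0,1/2]$ is a parameter. A random attack rarely gives one Sybil many edges, so this sum can be far smaller than $g$. For example, let both regions have $n$ nodes and let $\lambda=2.5$. Then SybilSieve makes $O(g^3/n^2)$ errors, and with high probability none when $g=o(n^{2/3})$.

Third, we prove matching lower bounds. They also show that the *average* Sybil degree cannot appear in a general guarantee. We recover the bound of [1] with the minimum degree in its place, and improve it by binomial tail factors.

Our contributions are the following.

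- We bound both kinds of error, with no assumption on the Sybil region and without requiring the whole benign region to mix fast (Theorems 2 and 3).
- We prove a rigorous and stronger form of the SybilSCAR guarantee (Corollary 1).
- We determine optimal error rates and thresholds for error-free detection under random attacks (Theorems 4 and 5).

The price is running time. SybilSieve solves semidefinite programs, whereas an iteration of SybilSCAR takes linear time. Our results are theoretical, and the constants are not optimized.

## 2 Related Work

### 2.1 Structure-based Methods

**Propagation methods:** SybilGuard [2], SybilLimit [3], SybilRank [4] and Íntegro [5] rely on random walks, and Gatekeeper [6] distributes tickets. SybilSCAR [1] iterates a linearized local rule, and its guarantee is derived by tracking the average score of each region. Table 1 in Section 5.2 lists these bounds.

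**Weaker assumptions:** Alvisi et al. [7] argue that benign users form several communities rather than one fast-mixing graph, and they study local defenses. Bressan et al. [8] allow any number of attack edges at a limited number of benign nodes. Their active learner misclassifies at most a prescribed fraction of the nodes. Their model is incomparable with ours.

### 2.2 Other Methods

**Semi-random partitioning:** Our random attack follows the semi-random models of Feige and Kilian [9] and of Makarychev, Makarychev and Vijayaraghavan [10]. The latter work is the closest to ours. It recovers a planted cut approximately when both sides have expansion at least a large constant times the crossing degree. When only one side is a spectral expander, it finds a cut whose cost is within a constant factor of the planted one. Bhaskara et al. [11] obtain exact recovery for two equal deterministic clusters with minimum degree and spectral gap $\Omega(\sqrt{|V|})$. We need expansion on one side only, allow constant degrees, and obtain the optimal exponent.

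**Techniques that we borrow:** Exponential minimax rates, and the scheme of a rough estimate followed by refinement, are known for stochastic block models [12], [13]. Refinement there counts neighbors. That fails here, since a few misclassified Sybils can vouch for arbitrarily many others.

Our initialization uses the convexified modularity program of Chen, Li and Xu [14]. We analyze it by the exchange argument used for crude semidefinite programs [10], [15], [16], and we apply Grothendieck's inequality as Guédon and Vershynin do [17]. Oveis Gharan and Rezaei [18] use a semidefinite relaxation to find induced expanders. Our main new ingredient is the refinement rule of Section 4.2 and its contraction property.

## 3 Problem Definition

### 3.1 Structure-based Sybil Detection

Let $G=(V,E)$ be a simple undirected graph with adjacency matrix $A$ and degrees $d_u$. The nodes are split into an unknown benign set $B$ of size $n$ and a Sybil set $S$. The subgraphs they induce are the *benign region* and the *Sybil region*. The $g$ edges between them are *attack edges*, and $a_u$ counts those at node $u$.

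We write $E(U)$ for the edges inside $U$, and $c(U)=\sum_{u\in U}c_u$ for a vector $c$. The *algebraic connectivity* of a graph is the second smallest eigenvalue of its Laplacian.

The detector assigns a weight $\omega_u>0$ to each node, for example a constant or a multiple of the degree. Put $W=\omega(B)$ and $\omega_{\min}=\min_u\omega_u$. The detector knows neither $n$ nor $W$.

**Definition 1 (Detection).** Once $G$ is fixed, labeled nodes are drawn independently from $B$ with probabilities $\omega_u/W$. Given $G$ and these labels, the detector outputs a set $R$ of accepted nodes. Its *errors* are the nodes of $R\triangle B$.

### 3.2 Design Goals

**1) Optimal accuracy:** The error bound should count rejected benign nodes as well as accepted Sybils, and it should match a lower bound.

**2) Arbitrary Sybil region:** The attacker controls the edges among Sybils, so we assume nothing about them.

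**3) Modest resources:** The method should run in polynomial time with few benign labels and no Sybil labels.

### 3.3 Threat Model

**Definition 2 (Benign region).** Let $k\ge1$ be an integer. The benign region is *$(\omega,k,\sigma)$-connected* if there are

- a partition of $B$ into communities $B_i$ with $\omega(B_i)\ge W/k$, and
- a vector $m^*$ supported on $B$ with $0\le m^*\le\omega$ and $m^*(B)\ge W-\sigma$,

such that for every $i$ and every $z\in\mathbb R^V$,
$$\sum_{uv\in E(B_i)}(z_u-z_v)^2\ \ge\ \min_{t\in\mathbb R}\sum_{u\in B_i}m^*_u(z_u-t)^2. \tag{1}$$

For example, suppose each community has at least $n/k$ nodes and algebraic connectivity at least $\lambda$. Then the definition holds with $\omega\equiv\lambda$ and $\sigma=0$. Edges between communities are unrestricted. The defect $\sigma$ allows for poorly attached benign nodes and is not known to the detector.

**Definition 3 (Random attack).** In a *random attack of rate $p\in(0,1)$*, each pair in $B\times S$ is offered independently with probability $p$. The attacker sees the offers, keeps any subset of them as attack edges, and then chooses the Sybil region. We write $\mu=pn$ and $\bar g=pn|S|$.

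Our upper bounds also cover an attack with a prescribed large number of uniformly random edges. One takes $\bar g$ slightly above that number and discards the surplus at random.

## 4 Design of SybilSieve

The parameters are $\omega$, $k$ and $\eta\in(0,1/2]$. Throughout, $\varepsilon=\eta/(32k)$. An *estimate* is a vector $c$ with $0\le c\le\omega$. The ideal estimate equals $\omega$ on $B$ and zero on $S$. The $\ell_1$ distance from it is
$$\operatorname{err}(c)=\big(W-c(B)\big)+c(S).$$

### 4.1 Initialization

Let $\mathcal X$ be the set of positive semidefinite $V\times V$ matrices with unit diagonal and nonnegative entries. Put $\beta_j=(1-\eta/3)^j/\omega_{\min}$ for $0\le j\le J$, where $J$ is the least index with $\beta_J\,\omega(V)\le\varepsilon/128$. For each $\beta$ in this grid, compute
$$X^\beta\in\arg\max_{X\in\mathcal X}\ \langle A-\beta\,\omega\omega^{\mathsf T},X\rangle. \tag{2}$$

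We use two batches of $\ell$ labels each. Let $C_\beta$ be the set of nodes $u$ for which the average of $X^\beta_{tu}$ over the labels $t$ of the first batch is at least $1/(2k)$. We say that $\beta$ *passes* if at most $\varepsilon\ell/4$ labels of the second batch lie outside $C_\beta$.

The initial estimate equals $\omega$ on $C_\beta$ and zero elsewhere, for the largest passing $\beta$. If no value passes, the method outputs the empty set.

### 4.2 Our Refinement Rule

Given an estimate $c\ne0$, we solve a semidefinite program with four kinds of variables:

- an admission level $x_u$ for each node;
- a certified weight $m_u$ for each node;
- a weight $w_{uv}$ for each edge, with weighted Laplacian $L_w$;
- a symmetric matrix $P$.

The program is
$$\begin{aligned}
\text{maximize}\quad & m(V)-\frac4\eta\sum_{u\in V}(\omega_ux_u-m_u)\\
\text{subject to}\quad & 0\le x_u\le1,\qquad 0\le m_u\le\omega_ux_u,\\
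&0\le w_{uv}\le\min(x_u,x_v),\qquad 0\le P_{uv}\le \frac{3k\,c_uc_v}{c(V)},\\
&L_w+P\succeq(1-\eta/4)\operatorname{diag}(m).
\end{aligned}\tag{3}$$
We write $\operatorname{Refine}(c)$ for the vector $m$ of an optimal solution.

The last constraint requires the admitted subgraph to expand, except in directions supplied by $P$. A benign community is large, so $P$ can supply its constant direction. The Sybils in $c$ have small total weight, and the help that they get from $P$ is quadratic in that weight. They must pay for the rest of their certified weight with attack edges.

### 4.3 SybilSieve Algorithm

> **Algorithm 1 (SybilSieve).**
> **Input:** $G$, $\omega$, $k$, $\eta$, and $2\ell$ labeled benign nodes.
> 1. Compute the initial estimate $c$ as in Section 4.1.
> 2. Repeat $T=\lceil\log_2(4\omega(V)/\omega_{\min})\rceil$ times: set $c\leftarrow\operatorname{Refine}(c)$.
> 3. Return $R=\{u:c_u\ge\omega_u/2\}$.

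For a failure probability $\delta$, we always take
$$\ell\ \ge\ \frac{768k}{\eta}\ln\frac{(J+1)(|V|+1)}{\delta}. \tag{4}$$

## 5 Theoretical Analysis

We treat convergence, the security guarantee, optimality and complexity, in that order.

### 5.1 Convergence Condition

Put $\theta=1-\eta$ if $k=1$, and $\theta=0$ if $k\ge2$. Define the *excess* and the *discrepancy* of the attack by
$$\Psi=\sum_{s\in S}\big(a_s-(1-\eta)\omega_s\big)_+,\qquad
\Xi=\max_{X\in\mathcal X}\sum_{b\in B,\,s\in S}\Big(A_{bs}-\theta\frac{\omega_b\omega_s}{W}\Big)X_{bs}.$$
These satisfy
$$\Psi\le\Xi\le g. \tag{5}$$
The upper bound holds because $0\le X_{bs}\le1$. For the lower bound, let $S^+$ be the set of Sybils with a positive term in $\Psi$. Take $X$ to be block diagonal, with all-ones blocks on $B\cup S^+$ and on $S\setminus S^+$.

Our convergence condition is that the benign region is $(\omega,k,\sigma)$-connected and
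$$\Xi+\sigma\ \le\ 2^{-20}\eta^2W/k^3. \tag{6}$$

**Lemma 1 (Initialization).** *Under the convergence condition, the initial estimate satisfies $\operatorname{err}(c)\le\varepsilon W$ with probability at least $1-\delta$ over the labels.*

*Proof.* See Appendix A.

**Theorem 1 (Contraction).** *Suppose that the benign region is $(\omega,k,\sigma)$-connected with $\sigma\le\varepsilon W$. If $\operatorname{err}(c)\le\varepsilon W$, then*
$$\operatorname{err}(\operatorname{Refine}(c))\le\tfrac12\operatorname{err}(c)+\frac{10(\Psi+\sigma)}{\eta}.$$

*Proof.* See Appendix B.

### 5.2 Security Guarantee

**Existing methods:** Table 1 compares the published bounds with ours.

**Table 1.** Bounds on accepted Sybils, each under the assumptions of its source. Our bounds also count rejected benign nodes. The exponent $D$ is defined in Section 5.3.

| Method | Accepted Sybils |
|---|---|
| SybilGuard [2] | $O(g\sqrt{\lvert V\rvert}\log\lvert V\rvert)$ |
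| SybilLimit [3], SybilRank [4], Íntegro [5] | $O(g\log\lvert V\rvert)$ |
| Gatekeeper [6] | $O(g\log g)$ |
| SybilSCAR-D [1], random attack | $O(g\log\lvert V\rvert/d(S))$ |
| SybilSieve, random attack, fixed $\lambda\notin\mathbb Z$ | $O(\bar g\,\mu^{\lceil\lambda\rceil-1})$, optimal order |
| SybilSieve, random attack, $\lambda\to\infty$ | $\lvert S\rvert e^{-(1-o(1))D}$, optimal exponent |

**SybilSieve:** Our first guarantee assumes no randomness in the graph.

**Theorem 2 (Arbitrary attacks).** *Under the convergence condition, with probability at least $1-\delta$ over the labels,*
$$\omega(R\triangle B)\le\frac{80(\Psi+\sigma)}{\eta}.$$

*Proof.* Assume the event of Lemma 1. By (5) and (6), we have $\sigma\le\varepsilon W$ and $10(\Psi+\sigma)/\eta\le\varepsilon W/2$. Theorem 1 therefore preserves the inequality $\operatorname{err}(c)\le\varepsilon W$ and applies in every round. After $T$ rounds,
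$$\operatorname{err}(c)\le 20(\Psi+\sigma)/\eta+\omega_{\min}/4.$$
Each misclassified node $u$ contributes at least $\omega_u/2$ to $\operatorname{err}(c)$. Hence
$$\omega(R\triangle B)\le40(\Psi+\sigma)/\eta+\omega_{\min}/2.$$
If $R\ne B$, then $\omega_{\min}\le\omega(R\triangle B)$, and the claim follows. ∎

In particular, suppose that $\sigma=0$, that (6) holds, and that no Sybil $s$ has more than $(1-\eta)\omega_s$ attack edges. Then $R=B$ with probability at least $1-\delta$, wherever those edges are placed.

**Theorem 3 (Random attacks).** *Suppose that $B$ splits into communities, each with at least $n/k$ nodes and algebraic connectivity at least $\lambda>0$. Take $\omega\equiv\lambda$ and put $N=2^{-24}\eta^2\lambda n/k^3$. Consider a random attack such that either*

1. *$\bar g\le N$, or*
2. *$k=1$, $\mu\le(1-\eta)\lambda$ and $\sqrt{\bar g|V|}\le N$.*

*Then there is an event $\mathcal E$ of probability at least $1-\delta-e^{-N}-e^{-|V|}$ such that*
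$$\mathbb E\big[\,|R\triangle B|\,\mathbf 1_{\mathcal E}\big]\ \le\ \frac{80\,\bar g}{\eta\lambda}\,\Pr\big[\operatorname{Bin}(n,p)\ge\lfloor(1-\eta)\lambda\rfloor\big].$$

*Proof.* See Appendix C.

The first case allows any number of Sybils. The second allows $\mu$ to approach $\lambda$ when the regions have comparable size and $\lambda$ is large. The error bound does not depend on $k$.

Degree weights give a direct comparison with [1]. Write $\operatorname{Vol}(U)=\sum_{u\in U}d_u$.

**Corollary 1 (The setting of SybilSCAR).** *Suppose that the benign region has minimum degree $d_B$ and that its random walk has spectral gap at least $\gamma\in(0,1]$. Consider a random attack with $\bar g\le2^{-26}\gamma|E(B)|$, in which every Sybil has degree at least a fixed number $d_S\ge1$. Take $\omega_u=\gamma d_u/2$, $k=1$ and $\eta=1/2$. Then there is an event $\mathcal E$ of probability at least $1-\delta-e^{-\Omega(\gamma|E(B)|)}$ such that*
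$$\mathbb E\big[\operatorname{Vol}(R\triangle B)\mathbf 1_{\mathcal E}\big]\le320\,\bar g\Big(\frac1\gamma\Pr\big[\operatorname{Bin}(n,p)\ge\lfloor\gamma d_S/4\rfloor\big]+\Pr\big[\operatorname{Bin}(|S|,p)\ge d_B\big]\Big).$$
*The number of accepted Sybils is at most $\operatorname{Vol}(R\triangle B)/d_S$.*

*Proof.* See Appendix C.

A reversible walk with mixing time $\tau$ has spectral gap at least $1/(1+\tau/\ln2)$ [19, Chapter 12]. Fast mixing thus gives $1/\gamma=O(\log|V|)$. Replacing both probabilities by one yields $O(\bar g\log|V|/d_S)$ accepted Sybils, which is the bound of [1] with the minimum degree. The two probabilities are the gain over that bound. Each is exponentially small in its threshold once the threshold is at least six times the mean.

### 5.3 Optimality

**Theorem 4 (Lower bound).** *Let $0<\lambda\le3n/4$ and $0<\eta\le1/2$. Put*
$$h=\Big\lceil\frac{\lambda}{1-\eta}\Big\rceil,\qquad q=\Pr\big[\operatorname{Bin}(\lceil(1-\eta)n\rceil,p)\ge h\big],\qquad r=\big\lfloor\min(q|S|,\ \eta n/4)\big\rfloor.$$
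*Consider any method that knows $n$, $p$ and $\lambda$ and receives at most $n/4$ uniform benign labels. There are a benign region with algebraic connectivity at least $\lambda$ and a random attack of rate $p$ on which it makes at least $r/2$ errors with probability at least $1/8$. The attacker keeps all offered edges and chooses the Sybil region independently of them.*

*Proof.* See Appendix D.

Appendix D also gives fast-mixing instances on which $\bar g\log|V|/d(S)\to0$, yet every method makes $\Omega(\sqrt n)$ errors with constant probability. So if the convergence hypothesis of [1] is read as fast mixing, its bound cannot hold for all Sybil regions. This is why Corollary 1 uses the minimum degree.

Define $D(t,\mu)=t\ln(t/\mu)-t+\mu$, and write $D=D(\lambda,\mu)$.

**Theorem 5 (Optimal rates).** *Consider random attacks on benign regions with algebraic connectivity at least $\lambda$, as $n\to\infty$. The upper bounds below use $O(\log^2|V|)$ uniform labels. The lower bounds hold in the sense of Theorem 4.*

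*(a) Fix a non-integer $\lambda>0$ and let $h=\lceil\lambda\rceil$. There is $\kappa=\kappa(\lambda)>0$ such that the following holds whenever $\bar g\le\kappa\min(n,|S|)$. Outside an event of probability $o(1)$, SybilSieve makes at most $\kappa^{-1}\bar g\mu^{h-1}$ errors in expectation. Every method makes at least $\frac12\lfloor\kappa\bar g\mu^{h-1}\rfloor$ errors.*

*(b) Let $\lambda\to\infty$, $\lambda=o(n)$ and $|S|=\Theta(n)$. Suppose that $\mu\le(1-\alpha)\lambda$ for a fixed $\alpha>0$. With probability $1-o(1)$, SybilSieve makes at most $|S|e^{-(1-o(1))D}$ errors. Every method makes at least $\frac12\lfloor|S|e^{-(1+o(1))D}\rfloor$ errors.*

*(c) If instead $\mu\ge(1+\alpha)\lambda$ in (b), then every method makes $\Omega(n)$ errors.*

*Proof.* See Appendix E.

In (a), the threshold for error-free detection is therefore $\bar g\asymp|S|^{1-1/h}$. In (b), it is $D=(1+o(1))\ln|S|$. Parts (b) and (c) together show that a vanishing fraction of errors is achievable up to $\mu=(1+o(1))\lambda$ and no further.

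### 5.4 Complexity Analysis

SybilSieve solves $J+1+T=O\big(\eta^{-1}\log\frac{k\,\omega(V)}{\eta\,\omega_{\min}}\big)$ semidefinite programs. Each has $O(|V|^2)$ bounded variables. We write the proofs for exact optima, but an additive accuracy $\zeta$ suffices, as follows.

In (2), a feasible $\zeta$-optimal point replaces $\Xi$ by $\Xi+\zeta$ in Appendix A. In (3), add $\zeta I$ to $L_w+P$ and add $\zeta/|V|$ to the upper bounds on $P_{uv}$. A feasible $\zeta$-optimal point then adds $O(\zeta|V|)$ to $\Psi+\sigma$ in Appendix B. Taking $\zeta$ to be a small constant times $\eta^2\omega_{\min}/(k^3|V|)$ changes only our numerical constants.

Both feasible regions now contain explicit balls in their affine hulls, with radii independent of $c$. The ellipsoid method [20] therefore runs in time polynomial in $|V|$, $1/\eta$ and the bit length of the parameters.

## 6 Conclusion and Future Work

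When the benign region expands, an attacker gains only from Sybils that individually collect many attack edges. SybilSieve turns this into a guarantee for every Sybil region, and its error under random attacks is optimal in the regimes of Theorem 5.

Open questions include 1) attaining these rates with a local rule in nearly linear time; 2) tolerating a large fraction of wrong labels; and 3) finding the largest tolerable attack rate when $k\ge2$ or $|S|\gg n$.

## Appendix A: Proof of Lemma 1

**Overview:** We find a grid value $\beta^*$ at which every community is tightly clustered. At this value and all larger ones, the Sybils are nearly orthogonal to the benign nodes. The labels then select a suitable value.

**Notations:** Condition (6) can be written as $\Xi+\sigma\le\varepsilon^2W/(1024k)$. Fix $\beta$, and put $X=X^\beta$ and $\rho=\beta W$. Choose unit vectors $\phi_u$ with $X_{uv}=\langle\phi_u,\phi_v\rangle$. Define
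$$y_u=\frac1W\sum_{b\in B}\omega_bX_{bu},\qquad Y=\sum_{s\in S}\omega_sy_s,\qquad Q=\sum_{b\in B,\,s\in S}A_{bs}X_{bs}.$$
By the definition of $\Xi$, we have $Q\le\Xi+\theta Y$. For nonempty $U\subseteq B$, let
$$\operatorname{Var}(U)=\frac1{\omega(U)}\sum_{u,v\in U}\omega_u\omega_v(1-X_{uv})=\min_t\sum_{u\in U}\omega_u\|\phi_u-t\|^2 .$$
Since $X$ is entrywise nonnegative, $\operatorname{Var}(B)\le W$.

**Two competitors:** Setting the $B\times S$ and $S\times B$ blocks of $X$ to zero gives a matrix in $\mathcal X$. This lowers the objective by $2(Q-\rho Y)$, which must be nonnegative. Hence
$$(\rho-\theta)Y\le\Xi. \tag{7}$$

We may in addition replace the $B\times B$ block by the all-ones matrix. Optimality of $X$ then gives
$$\sum_{uv\in E(B)}\|\phi_u-\phi_v\|^2-\rho\operatorname{Var}(B)\le2(Q-\rho Y).$$
The right side is at most $2\Xi$ when $\rho\ge\theta$.

Let $t_i$ be the $m^*$-weighted mean of the vectors of $B_i$. It lies in the unit ball, so $\|\phi_u-t_i\|^2\le4$. Applying (1) to each coordinate gives
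$$\sum_{uv\in E(B)}\|\phi_u-\phi_v\|^2\ge\sum_i\sum_{u\in B_i}m_u^*\|\phi_u-t_i\|^2\ge\sum_i\operatorname{Var}(B_i)-4\sigma.$$
Thus, for $\rho\ge\theta$,
$$\sum_i\operatorname{Var}(B_i)\le\rho\operatorname{Var}(B)+4(\Xi+\sigma). \tag{8}$$

**A good grid value:** The numbers $\beta_jW$ decrease by the factor $1-\eta/3$, from at least $1$ to at most $\varepsilon/128$.

- If $k=1$, choose $\beta^*$ with $\beta^*W\in[1-2\eta/3,\,1-\eta/3]$. The only community is $B$, so (8) gives $\operatorname{Var}(B)\le12(\Xi+\sigma)/\eta$.
- If $k\ge2$, choose $\beta^*$ with $\beta^*W\in[\varepsilon/128,\,\varepsilon/64]$. Then (8) gives $\sum_i\operatorname{Var}(B_i)\le\varepsilon W/64+4(\Xi+\sigma)$.

In both cases $\beta^*W-\theta\ge\varepsilon/128$. Using (6) and (7), we obtain
$$\sum_i\operatorname{Var}(B_i)\le\frac{\varepsilon W}{32}\ \text{ at }\beta^*,\qquad Y\le\frac{\varepsilon W}{8k}\ \text{ at every }\beta\ge\beta^*. \tag{9}$$

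**Sampling:** We use the following Chernoff bounds [21] for a sum $Z$ of independent $[0,1]$-valued variables. If $\mathbb EZ\ge M$ and $0<x<1$, then $\Pr[Z\le(1-x)M]\le e^{-x^2M/2}$. If $\mathbb EZ\le M$, then $\Pr[Z\ge2M]\le e^{-M/3}$.

The matrices $X^\beta$ do not depend on the labels, and $X_{tu}$ has mean $y_u$ for a random label $t$. The second batch is independent of $C_\beta$. Hence each statement below fails with probability at most $e^{-\varepsilon\ell/24}$.

- For given $\beta$ and $u$: if $y_u\ge3/(4k)$ then $u\in C_\beta$, and if $y_u\le1/(4k)$ then $u\notin C_\beta$.
- For given $\beta$: if $\omega(B\setminus C_\beta)\le\varepsilon W/8$ then $\beta$ passes, and if $\omega(B\setminus C_\beta)>\varepsilon W/2$ then it does not.

By (4), all these statements hold together with probability at least $1-\delta$. Assume that they do.

**Accuracy of the estimate:** Consider $\beta^*$. For $u\in B_i$, put
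$$f_u=\frac1{\omega(B_i)}\sum_{v\in B_i}\omega_v(1-X_{uv})\in[0,1].$$
Then $y_u\ge(1-f_u)/k$, so each benign node outside $C_{\beta^*}$ has $f_u>1/4$. Also, $\sum_{u\in B}\omega_uf_u=\sum_i\operatorname{Var}(B_i)$. By (9), $\omega(B\setminus C_{\beta^*})\le\varepsilon W/8$, so $\beta^*$ passes.

The selected $\beta$ is therefore at least $\beta^*$. Since it passes, $\omega(B\setminus C_\beta)\le\varepsilon W/2$. Each Sybil $s\in C_\beta$ has $y_s>1/(4k)$, so (9) gives $\omega(C_\beta\cap S)\le4kY\le\varepsilon W/2$. Adding the two bounds proves the lemma. ∎

## Appendix B: Proof of Theorem 1

**Overview:** The benign region gives a feasible point of (3), so the optimum certifies nearly as much weight as $B$ has. A single test vector shows that little of this weight lies on Sybils.

**The benign region is feasible:** Take $x=\mathbf 1_B$ and $m=m^*$. Take $w=1$ on $E(B)$ and $w=0$ elsewhere. Put $M_i=m^*(B_i)$. The hypotheses give
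$$M_i\ge(1-\varepsilon k)W/k,\qquad |c(V)-W|\le\varepsilon W,\qquad \varepsilon k=\eta/32\le1/64. \tag{10}$$

For $u\in B_i$, let $c^i_u=\min(c_u,m^*_u)$ and $e^i_u=m^*_u-c^i_u$. Both vectors are zero outside $B_i$. Define
$$P=\sum_i\frac{2}{M_i}\,c^i(c^i)^{\mathsf T}.$$
The vectors $c^i$ have disjoint supports, and (10) gives $2/M_i\le3k/c(V)$. So $P$ satisfies its entrywise bounds.

We have $0\le e^i_u\le m^*_u$ and $e^i_u\le\omega_u-c_u$ on $B_i$. The latter implies $e^i(V)\le\varepsilon W$. For any $z$, the Cauchy–Schwarz inequality gives
$$\Big(\sum_{u\in B_i}m^*_uz_u\Big)^2\le2\langle c^i,z\rangle^2+2\langle e^i,z\rangle^2\le2\langle c^i,z\rangle^2+2\varepsilon W\sum_{u\in B_i}m_u^*z_u^2.$$
The right side of (1) equals $\sum_{B_i}m^*_uz_u^2-(\sum_{B_i}m_u^*z_u)^2/M_i$. By (10), $2\varepsilon W/M_i\le\eta/4$. Therefore
$$\sum_{uv\in E(B_i)}(z_u-z_v)^2+\frac2{M_i}\langle c^i,z\rangle^2\ge(1-\eta/4)\sum_{u\in B_i}m^*_uz_u^2.$$
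Summing over $i$ proves the matrix constraint. This feasible point has objective value at least $W-\sigma-4\sigma/\eta\ge W-5\sigma/\eta$.

**Consequence of optimality:** Now let $(x,m,w,P)$ be optimal, and put $\Delta=\sum_u(\omega_ux_u-m_u)$. Comparison with the point above gives
$$\big(W-m(B)\big)+\frac4\eta\Delta\ \le\ m(S)+\frac{5\sigma}\eta. \tag{11}$$
Both terms on the left are nonnegative.

**Weight in the Sybil region:** Apply the matrix constraint to $z=\mathbf 1_S$. Only attack edges contribute to $z^{\mathsf T}L_wz$, and $w_{bs}\le x_s$. Hence
$$(1-\eta/4)\,m(S)\le\sum_{s\in S}a_sx_s+\frac{3k\,c(S)^2}{c(V)}.$$
Since $0\le x_s\le1$, the first term satisfies
$$\sum_{s\in S}a_sx_s\le\Psi+(1-\eta)\sum_{s\in S}\omega_sx_s\le\Psi+(1-\eta)m(S)+\Delta.$$
Since $c(S)\le\operatorname{err}(c)\le\varepsilon W$, the second term is at most $4k\varepsilon\operatorname{err}(c)=(\eta/8)\operatorname{err}(c)$. By (11), $\Delta\le(\eta/4)m(S)+5\sigma/4$. Substituting these bounds gives
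$$\frac\eta2\,m(S)\le\Psi+\frac{5\sigma}4+\frac\eta8\operatorname{err}(c).$$
Using (11) once more,
$$\operatorname{err}(m)\le2m(S)+\frac{5\sigma}{\eta}\le\frac12\operatorname{err}(c)+\frac{4\Psi+10\sigma}{\eta}.\qquad∎$$

## Appendix C: Proofs of Theorem 3 and Corollary 1

**Tools:** Let $Z\sim\operatorname{Bin}(M,p)$. Chernoff's bound [21] states that $\Pr[Z\ge t]\le e^{-D(t,Mp)}$ for $t\ge Mp$. This is at most $2^{-t}$ when $t\ge6Mp$. For every $t\ge0$, we also have
$$\mathbb E(Z-t)_+\le\mathbb E\big[Z\mathbf 1_{Z\ge\lfloor t\rfloor+1}\big]=Mp\Pr\big[\operatorname{Bin}(M-1,p)\ge\lfloor t\rfloor\big]\le Mp\Pr\big[Z\ge\lfloor t\rfloor\big]. \tag{12}$$

Bernstein's inequality [21] concerns a sum of independent centered variables bounded by one in absolute value, with total variance at most $v$. The sum is at least $t$ with probability at most $\exp(-t^2/(2v+2t/3))$.

Grothendieck's inequality (see [17]) gives, for a real matrix $H$ and unit vectors $\phi_i,\psi_j$,
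$$\sum_{i,j}H_{ij}\langle\phi_i,\psi_j\rangle\le2\max_{\xi_i,\xi'_j\in\{\pm1\}}\sum_{i,j}H_{ij}\xi_i\xi'_j.$$

**Proof of Theorem 3:** Here $W=\lambda n$ and $\sigma=0$, so (6) reads $\Xi\le16N$.

Suppose first that $\bar g\le N$. By (5) and Chernoff's bound, (6) fails with probability at most $2^{-16N}\le e^{-N}$.

In the second case, $\bar g\le|V|$ would imply $\bar g\le N$. We may therefore assume $\bar g>|V|$, which gives $|V|\le N$. Let $O_{bs}$ indicate that the pair $(b,s)$ is offered. We have $A_{bs}\le O_{bs}$, $X_{bs}\ge0$ and $\theta\omega_b\omega_s/W=(1-\eta)\lambda/n\ge p$. Hence
$$\Xi\le\max_{X\in\mathcal X}\sum_{b,s}(O_{bs}-p)X_{bs}\le2\max_{\xi\in\{\pm1\}^V}\sum_{b,s}(O_{bs}-p)\xi_b\xi_s.$$
For fixed $\xi$, the last sum is at least $8N$ with probability at most
$$\exp\Big(-\frac{64N^2}{2\bar g+16N/3}\Big)\le\exp\big(-\min(16N^2/\bar g,\ 6N)\big)\le e^{-6|V|}.$$
A union bound over $\xi$ shows that (6) fails with probability at most $e^{-|V|}$.

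Let $\mathcal E$ be the event that (6) and the conclusion of Theorem 2 both hold. On $\mathcal E$, we have $|R\triangle B|\le80\Psi/(\eta\lambda)$. Each $a_s$ is at most the number of offers to $s$, which has law $\operatorname{Bin}(n,p)$. Bounding $\mathbb E\Psi$ by (12) completes the proof. ∎

**Proof of Corollary 1:** For $b\in B$, let $d'_b=d_b-a_b$ be its degree in the benign region. By the variational characterization of the spectral gap,
$$\sum_{uv\in E(B)}(z_u-z_v)^2\ge\gamma\min_t\sum_{b\in B}d'_b(z_b-t)^2.$$
Thus (1) holds with $m^*_b=\min(\omega_b,\gamma d'_b)$, and we may take
$$\sigma=\frac\gamma2\sum_{b\in B}(a_b-d'_b)_+\le g.$$

Since $W\ge\gamma|E(B)|$, condition (6) holds whenever $g\le2^{-23}\gamma|E(B)|$. This threshold is at least $8\bar g$, so it is exceeded with probability $e^{-\Omega(\gamma|E(B)|)}$. Define $\mathcal E$ as before. On $\mathcal E$,
$$\operatorname{Vol}(R\triangle B)\le\frac{320(\Psi+\sigma)}\gamma\le\frac{320}{\gamma}\sum_{s\in S}\Big(a_s-\frac{\gamma d_S}4\Big)_++160\sum_{b\in B}(a_b-d_B)_+.$$
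Apply (12) to the number of offers at each node. ∎

## Appendix D: Proof of Theorem 4

**Overview:** We include $r$ benign nodes that are distributed exactly like Sybils with at least $h$ attack edges. We may assume $r\ge1$, so that $q>0$.

**Construction:** Fix a clique $K$ on $n-r$ nodes, and call the other $|S|+r$ nodes *outer*. Choose a uniformly random set $U$ of $r$ outer nodes, and put $B=K\cup U$. Include each pair not contained in $K$ independently with probability $p$, conditioned on every node of $U$ having at least $h$ neighbors in $K$.

Given $U$, the conditioning involves only pairs inside $B$. So the attack edges are independent with probability $p$, and they are independent of both regions.

**Connectivity:** Let $z\in\mathbb R^B$, shifted to have mean zero on $K$. The clique contributes $(n-r)\sum_Kz_b^2$ to the Laplacian form. Each edge $ub$ with $u\in U$ and $b\in K$ contributes
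$$(z_u-z_b)^2\ge(1-\eta)z_u^2-(1/\eta-1)z_b^2.$$
Each $u\in U$ has at least $h$ such edges, and each $b\in K$ has at most $r$. Hence
$$\sum_{uv\in E(B)}(z_u-z_v)^2\ge\Big(n-\frac r\eta\Big)\sum_{b\in K}z_b^2+(1-\eta)h\sum_{u\in U}z_u^2\ge\lambda\sum_{u\in B}z_u^2.$$
So the algebraic connectivity is always at least $\lambda$.

**Indistinguishability:** Let $F$ be the set of outer nodes with at least $h$ neighbors in $K$. Let $\Lambda$ be the set of labeled outer nodes. The likelihood of the graph and labels is the same for every $r$-set $U$ with $\Lambda\subseteq U\subseteq F$, and it is zero for other sets. The posterior of $U$ is therefore uniform on these sets.

Given $U$, the count $|F\setminus U|$ has law $\operatorname{Bin}(|S|,q')$ with $q'\ge q$. A binomial variable is at least the floor of its mean with probability at least $1/2$ [22]. So $|F|\ge2r$ with probability at least $1/2$. Independently, $\mathbb E|\Lambda|\le r/4$, so $|\Lambda|\le r/2$ with probability at least $1/2$.

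Condition on a graph and labels for which both events hold, and on the output $R$. Put $j=r-|\Lambda|\ge r/2$. Match $U\setminus\Lambda$ into $F\setminus U$ by a uniformly random injection, and condition also on the $j$ unordered pairs. All $2^j$ choices of the benign member of each pair are equally likely.

If $R$ contains both members of a pair or neither, that pair causes exactly one error. Each other pair independently causes zero or two errors with equal probability. The total is symmetric about $j$, so it is at least $j$ with probability at least $1/2$.

Overall, the method makes at least $r/2$ errors with probability at least $1/8$. By averaging, this also holds for some fixed benign region. ∎

**The average Sybil degree:** Use the construction with $\lambda=\eta=1/2$, $|S|=n$ and $p=n^{-3/2}$. Then $h=1$ and $r=\Theta(\sqrt n)$. Add a clique of $n$ further Sybils, and join each of them to each old node independently with probability $p$.

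The new edges are independent of everything else, so the lower bound is unchanged. The attack still has rate $p$, while $\bar g=2\sqrt n$ and $d(S)\ge(n-1)/2$.

With probability $1-o(1)$, there is no edge inside $U$. In that case, after two steps from any node, the benign walk is within total variation distance $o(1)$ of the uniform distribution on $K$. So is its stationary distribution, and hence the benign region mixes in two steps. Yet every method makes $\Omega(\sqrt n)$ errors with probability at least $1/8-o(1)$.

The conclusion also applies to rankings, with ties broken by the method. If at most $x$ Sybils precede the last benign node, then accepting the first $n$ nodes makes at most $2x$ errors.

## Appendix E: Proof of Theorem 5

We use $k=1$, $\omega\equiv\lambda$ and $\delta=1/n$.

**Part (a):** Since $\lambda$ is not an integer, we can fix $\eta\in(0,1/2]$ with $(1-\eta)\lambda\ge h-1$ and $(1-\eta)h\ge\lambda$. Then $\lfloor(1-\eta)\lambda\rfloor=h-1$ and $\lceil\lambda/(1-\eta)\rceil=h$.

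For small $\kappa$, the first case of Theorem 3 applies. The upper bound follows from $\Pr[\operatorname{Bin}(n,p)\ge h-1]\le\mu^{h-1}$.

For the lower bound, put $n'=\lceil(1-\eta)n\rceil$. Since $\mu\le\kappa\le1$,
$$q\ge\binom{n'}hp^h(1-p)^{n}=\Omega_\lambda(\mu^h).$$
Also, $q|S|\le\mu|S|=\bar g\le\eta n/4$. So Theorem 4 applies with $r=\lfloor q|S|\rfloor$, where $q|S|=\Omega_\lambda(\bar g\mu^{h-1})$.

**Part (b):** Put $x=\ln(\lambda/\mu)$, which is at least a positive constant depending on $\alpha$. The function $(x-1+e^{-x})/(1+x)$ is positive and continuous for $x>0$, and it tends to one as $x\to\infty$. Therefore
$$D=\lambda(x-1+e^{-x})=\Omega_\alpha\big(\lambda(1+x)\big). \tag{13}$$

Take $\eta=1/\ln\lambda$. Then $\sqrt{\bar g|V|}=O(n\sqrt\lambda)=o(\eta^2\lambda n)$, so the second case of Theorem 3 applies for large $n$. Let $t=\lfloor(1-\eta)\lambda\rfloor$, which is at least $\mu$ for large $n$. Convexity of $D(\cdot,\mu)$ and (13) give
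$$D(t,\mu)\ge D-(\lambda-t)x=(1-o(1))D.$$
Since $\bar g/\lambda\le|S|$, Chernoff's bound yields
$$\mathbb E\big[|R\triangle B|\mathbf 1_{\mathcal E}\big]\le\frac{80}\eta|S|e^{-(1-o(1))D}.$$
By Markov's inequality, the number of errors exceeds $\lambda$ times this bound with probability $o(1)$. By (13), $80\lambda/\eta=e^{o(D)}$. This proves the upper bound.

For the lower bound, apply Theorem 4 with the same $\eta$, and again put $n'=\lceil(1-\eta)n\rceil$. We have $h=(1+o(1))\lambda$, $(n'-h)p=(1-o(1))\mu$ and $p=o(1)$. By Stirling's formula,
$$\ln q\ge\ln\Big(\frac{((n'-h)p)^h}{h!}(1-p)^n\Big)=-\lambda x+\lambda-\mu+o\big(\lambda(1+x)\big)=-(1+o(1))D.$$
Also, $q\le e^{-D}=o(\eta)$, so $r=\lfloor q|S|\rfloor$ for large $n$. This proves the lower bound.

**Part (c):** Fix $\eta\in(0,1/2]$ with $(1+\alpha)(1-\eta)^2>1$. The mean of $\operatorname{Bin}(\lceil(1-\eta)n\rceil,p)$ then exceeds $h$ by a factor bounded away from one, and $h\to\infty$. Chebyshev's inequality gives $q\to1$. Hence $r=\Theta(n)$ in Theorem 4. ∎
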